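\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[Sharp conditions for multi-penalty support recovery]{Sharp conditions for uniform support recovery in unmixing problems by $\ell^1$--$\ell^p$ multi-penalty regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the recovery of the support of a $k$-sparse vector $u\in\R^N$ from $m$ measurements $A(u+v)$, where the noise $v$ is bounded componentwise and otherwise arbitrary. Grasmair and Naumova gave sufficient conditions under which this is achieved by an $\ell^1$ penalty on $u$ combined with a quadratic penalty on $v$. We replace them by a necessary and sufficient condition, valid for every noise penalty $\|v\|_p^p$ with $1<p\le2$.

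Our main result evaluates this condition for undersampled Gaussian matrices. For each fixed $p$ it gives the critical sparsity and, outside one transitional scale, the smallest recoverable signal-to-noise ratio, both with exact constants. The quadratic penalty needs $(2+o(1))k^2\log(N/k)$ measurements however it is tuned, whereas the exponent $p$ needs $k^{p+o(1)}$ when $N=m^{1+o(1)}$. If $p$ tends to $1$ logarithmically, then $O(k\log(eN/k))$ measurements suffice, and with slightly more the method asymptotically attains the smallest signal-to-noise ratio possible for any decoder.
\end{abstract}

\maketitle

\section{Introduction}

In audio processing, imaging and compressed sensing, a signal is often contaminated before it reaches the measuring device. The data then have the form
\begin{equation}\label{eq:model}
y=A(u^\dagger+v^\dagger),
\end{equation}
where $A\in\R^{m\times N}$ is known, $u^\dagger$ has at most $k$ non-zero entries, and $v^\dagger$ is a small but dense perturbation. Separating the two components is an unmixing problem. When $m$ is much smaller than $N$, the measurement amplifies $v^\dagger$ relative to $u^\dagger$. This effect, known as noise folding \cite{ACE}, makes it hard to identify the support of $u^\dagger$ by $\ell^1$-minimization \cite{AFP}.

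One remedy is to reconstruct both components by minimizing
\begin{equation}\label{eq:T}
T_{\alpha,\beta}(u,v):=\frac12\|A(u+v)-y\|_2^2+\alpha\|u\|_1+\frac\beta p\|v\|_p^p .
\end{equation}
Functionals of this type with $p\ge2$ were studied in \cite{NP}. For $p=2$, Grasmair and Naumova \cite[Proposition~2]{GN} found conditions under which a single pair $(\alpha,\beta)$ recovers the support $I$ whenever the non-zero entries of $u^\dagger$ exceed $c$ in modulus and $\|v^\dagger\|_\infty<d$. With $J$ the complement of $I$, they require
\begin{equation}\label{eq:ERC}
\|G_{JI}G_{II}^{-1}\|_{\infty\to\infty}<1,\qquad G:=A^*(\Id+AA^*/\beta)^{-1}A,
\end{equation}
together with an explicit lower bound on $c/d$. They examined numerically how often these conditions hold for Gaussian matrices.

The quadratic functional is also known as the lava estimator \cite{CHL}. It interpolates between the Lasso and the preconditioned Lasso of \cite{JR}; see \cite{GKN} for this fact and for a parameter choice method, and \cite{KMN} for algorithms. Condition \eqref{eq:ERC} is a form of the exact recovery condition for the Lasso \cite{Fu,Tr}. For one fixed signal, the sharp Gaussian threshold of the Lasso is $m\approx2k\log(N-k)$ \cite{Wa}. When all supports and signs must be handled at once, conditions of this kind ask for about $k^2\log N$ measurements; see the discussion in \cite{CLTZ}, where a quadratic lower bound is proved for a different noise class. Support stability for $\ell^1$ and $\ell^\infty$ data terms is analyzed in \cite{DPFJ} for small noise. Conditions like \eqref{eq:ERC} can be avoided by thresholding the solution afterwards \cite{SZ,TB}.

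In this paper we allow $1<p\le2$ and determine what the minimizer of \eqref{eq:T} itself achieves with the best choice of $(\alpha,\beta)$. Let $q=p/(p-1)$, let $\kappa_q=\mathbb E|g|^q$ for a standard normal $g$, and put
\begin{equation}\label{eq:par}
\begin{aligned}
\lambda&:=\kappa_q\frac Nm\Bigl(\frac km\Bigr)^{q/2-1},&\qquad t&:=k\sqrt{\frac{2\log(N/k)}m},\\
\theta&:=\frac{\lambda t}{1+\lambda},&\qquad \rho&:=\sqrt{\frac2\pi}\,\frac N{\sqrt m}.
\end{aligned}
\end{equation}
We prove for Gaussian matrices that uniform support recovery has a sharp threshold at $\theta=1$. Above it, no signal-to-noise ratio is large enough. Below it, the smallest sufficient ratio $c/d$ is
\[
(1+o(1))\,\frac{2\rho}{1-\theta},
\]
provided $\lambda$ tends to $0$ or to $\infty$. Here $2\rho$ is asymptotically the smallest ratio at which any decoder can succeed. For $p=2$ we have $\theta\sim t$, so no refinement of the analysis in \cite{GN} can go below $2k^2\log(N/k)$ measurements in this regime. For $p<2$ the factor $\lambda$ can be polynomially small, and the quadratic barrier is then broken. To our knowledge, these thresholds are new.

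\subsection{Content of the paper}
Section~\ref{se:multi} reduces \eqref{eq:T} to a nonlinear system for a dual variable. Section~\ref{se:det} treats arbitrary matrices. It gives an exact description of the admissible parameters, which contains the result of \cite{GN}, and shows that for $p$ near $1$ the null space property takes the place of \eqref{eq:ERC}. The main result, Theorem~\ref{th:main}, is proved in Section~\ref{se:gauss}. Section~\ref{se:exp} discusses the choice of $p$.

\section{Multi-Penalty Regularization with an $\ell^p$ Noise Term}\label{se:multi}

We write $a_1,\dots,a_N$ for the columns of $A$, $A_I$ for the submatrix with columns in $I$, and $J$ for the complement of $I$. A norm without subscript is the Euclidean or the spectral norm. Scalar functions act on vectors componentwise, and $\sgn(0)=[-1,1]$. Throughout, $1<p\le2$, so that $q\ge2$. We set
\[
\phi(x):=|x|^{q-2}x,\qquad \tau:=(\alpha/\beta)^{q-1},\qquad \mu:=\alpha/\tau .
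\]
Since $\alpha=\mu\tau$ and $\beta=\mu\tau^{2-p}$, we may regard $\tau,\mu>0$ as the free parameters.

As in \cite{GN}, we consider the sets
\[
\mathcal S_{c,d,I}:=\bigl\{(u,v):\supp u=I,\ |u_i|>c\text{ for }i\in I,\ \|v\|_\infty<d\bigr\}
\]
and their union $\mathcal S_{c,d,k}$ over all $I$ with $|I|\le k$, where $k\ge1$.

\begin{definition}
The pair $(\alpha,\beta)$ is \emph{admissible} for a set $\mathcal S$ if, for all $(u^\dagger,v^\dagger)\in\mathcal S$ and data \eqref{eq:model}, every minimizer $(u,v)$ of \eqref{eq:T} satisfies $\supp u=\supp u^\dagger$. If such a pair exists, $\mathcal S$ is a \emph{set of exact support recovery}.

We denote by $R_{p,k}$ the infimum of the ratios $c/d$ for which $\mathcal S_{c,d,k}$ is a set of exact support recovery, with $\inf\emptyset=\infty$. We denote by $R_k^{\rm opt}$ the infimum of the ratios for which $A(u+v)$ determines $\supp u$ on $\mathcal S_{c,d,k}$.
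\end{definition}

If $ra_1=Av$ with $r>0$ and $\|v\|_\infty<1$, then the pairs $(2rd\,e_1,-dv)$ and $(0,dv)$ produce the same data. Therefore
\begin{equation}\label{eq:opt}
R_{p,k}\ge R_k^{\rm opt}\ge2\sup\bigl\{r:ra_1\in A[-1,1]^N\bigr\}.
\end{equation}

\begin{lemma}\label{le:kkt}
Put $\xi=(y-A(u+v))/\alpha$ and $w=A^*\xi$. The pair $(u,v)$ minimizes \eqref{eq:T} if and only if
\[
w\in\sgn(u)\qquad\text{and}\qquad v=\tau\phi(w).
\]
The vectors $\xi$, $v$ and $Au$ are the same for all minimizers and depend continuously on $y$.
\end{lemma}

\begin{proof}
The functional is convex and coercive, and the two relations are its optimality conditions. They give $y=Au+\tau A\phi(w)+\alpha\xi$. For minimizers belonging to data $y$ and $y'$, the monotonicity of $\sgn$ and $\phi$ thus yields $\langle y-y',\xi-\xi'\rangle\ge\alpha\|\xi-\xi'\|^2$. This implies the last claim.
\end{proof}

Following the dual certificate method of \cite{Fu,Wa}, we now fix the support and the signs.

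\begin{lemma}\label{le:sys}
Let $A_I$ be injective, $s\in\{\pm1\}^I$ and $f\in\R^m$. The system
\begin{equation}\label{eq:sys}
w=A^*\xi,\qquad w_I=s,\qquad h_J=\phi(w_J),\qquad Ah+\mu\xi=f
\end{equation}
has a unique solution $(\xi,w,h)$. The solutions for two right hand sides satisfy
\begin{equation}\label{eq:mono}
\langle f-f',\xi-\xi'\rangle\ge\mu\|\xi-\xi'\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
The system is the Lagrange condition for minimizing the strongly convex function $\frac1q\|A_J^*\xi\|_q^q+\frac\mu2\|\xi\|^2-\langle f,\xi\rangle$ subject to $A_I^*\xi=s$. The multiplier $h_I$ is unique because $A_I$ is injective. Inequality \eqref{eq:mono} follows from $\langle h-h',w-w'\rangle\ge0$.
\end{proof}

\section{Sets of Exact Support Recovery---Arbitrary Matrices}\label{se:det}

The system \eqref{eq:sys} describes the admissible parameters completely.

\begin{proposition}\label{pr:exact}
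The pair $(\alpha,\beta)$ is admissible for $\mathcal S_{c,d,I}$ if and only if $A_I$ is injective and, for all $s\in\{\pm1\}^I$ and $\|v^\dagger\|_\infty<d$, the solution of \eqref{eq:sys} with $f=Av^\dagger/\tau$ satisfies
\begin{equation}\label{eq:exact}
\|h_J\|_\infty<1\qquad\text{and}\qquad 1-s_ih_i\le c/\tau\quad\text{for all }i\in I.
\end{equation}
In particular, \eqref{eq:exact} holds if $\|h\|_\infty<1$ and $c\ge2\tau$.
\end{proposition}

\begin{proof}
Assume the conditions. Given $(u^\dagger,v^\dagger)\in\mathcal S_{c,d,I}$, let $s=\sgn(u^\dagger_I)$ and define
\begin{equation}\label{eq:cand}
u_I=u_I^\dagger+\tau(h_I-s),\qquad u_J=0,\qquad v=\tau\phi(w).
\end{equation}
Then $u+v=u^\dagger+\tau h$, so $y-A(u+v)=\alpha\xi$. By \eqref{eq:exact} we have $\sgn(u_I)=s$ and $\|w_J\|_\infty<1$, so $(u,v)$ is a minimizer. Any other minimizer has the same $w$ and $Au$. Its first component is therefore supported in $I$ and equals $u$.

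Conversely, let $(\alpha,\beta)$ be admissible. If $A_I$ had a kernel, we could move the first component of a minimizer along it until an entry vanishes. By Lemma~\ref{le:kkt}, this would give a minimizer with smaller support. So $A_I$ is injective.

Fix $s$. The pairs in $\mathcal S_{c,d,I}$ with $\sgn(u_I^\dagger)=s$ form a convex set. On this set the vector $w_I\in\{\pm1\}^I$ of Lemma~\ref{le:kkt} is continuous, hence equal to a constant $s'$. The vectors $\xi$, $w$ and $h=(u+v-u^\dagger)/\tau$ solve \eqref{eq:sys} with signs $s'$, so \eqref{eq:cand} holds with $s'$ in place of $s$. In particular, $u_I-u_I^\dagger$ does not depend on $u^\dagger$. Letting $|u_i^\dagger|\to\infty$ shows that $s'=s$, and letting $|u_i^\dagger|\downarrow c$ gives the second part of \eqref{eq:exact}.

Lemma~\ref{le:kkt} also gives $\|w_J\|_\infty\le1$ for every $v^\dagger$. Suppose that $|w_j|=1$ for some $j\in J$, and replace $v^\dagger$ by $v^\dagger+rw_je_j$ with small $r>0$. The left hand side of \eqref{eq:mono} is then $rw_j(w_j'-w_j)/\tau\le0$, so $\xi'=\xi$. By \eqref{eq:sys}, $a_j$ lies in the range of $A_I$. Hence there is $z\in\ker A$ supported in $I\cup\{j\}$ with $z_j=w_j$. For small $r>0$, the pair $(u+rz,v)$ is a minimizer for the original data and has the wrong support. This contradiction proves $\|h_J\|_\infty<1$.
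\end{proof}

\begin{remark}
For $p=2$ the system is linear, and with $G$ as in \eqref{eq:ERC} its solution is
\[
\tau(h_I-s)=G_{II}^{-1}\bigl((Gv^\dagger)_I-\alpha s\bigr),\qquad
\alpha h_J=(Gv^\dagger)_J-\tau G_{JI}(h_I-s).
\]
Estimating these expressions by operator norms gives \cite[Proposition~2]{GN}. Taking $v^\dagger=0$ shows that \eqref{eq:ERC} is also necessary when $p=2$.
\end{remark}

For smaller exponents, \eqref{eq:ERC} can be weakened to the null space property
\begin{equation}\label{eq:nsp}
\|z_I\|_1<\|z_J\|_1\qquad\text{for all }z\in\ker A\setminus\{0\}.
\end{equation}
By compactness, and by splitting $z$ along $\ker A$ and its orthogonal complement, \eqref{eq:nsp} is equivalent to the existence of $0\le\gamma<1$ and $L>0$ with
\begin{equation}\label{eq:rnsp}
\|z_I\|_1\le\gamma\|z_J\|_1+L\|Az\|\qquad\text{for all }z\in\R^N .
\end{equation}

\begin{proposition}\label{pr:nsp}
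If $\mathcal S_{c,d,I}$ is a set of exact support recovery for some $p$, $c$ and $d$, then \eqref{eq:nsp} holds. Conversely, assume \eqref{eq:rnsp} and $q\ge2\log(8N)/(1-\gamma)$. Then all parameters with
\[
\frac{16Nd}{1-\gamma}\le\tau\le\frac c2,\qquad \mu\le\frac{1-\gamma}{16L^2}
\]
are admissible for $\mathcal S_{c,d,I}$.
\end{proposition}

\begin{proof}
For the first claim, let $z\in\ker A\setminus\{0\}$. Proposition~\ref{pr:exact} shows that $z_J\ne0$ and provides $w\perp z$ with $\langle w_I,z_I\rangle=\|z_I\|_1$ and $\|w_J\|_\infty<1$. This gives \eqref{eq:nsp}.

For the second claim, note that $A_I$ is injective by \eqref{eq:rnsp}. Put $\varepsilon=(1-\gamma)/2$, $\bar v=v^\dagger/\tau$, and
\[
n=\|\bar v\|_1\le\varepsilon/8,\qquad X=\|h_J\|_1,\qquad Y=L\mu\|\xi\|.
\]
The vector $z=h-\bar v$ satisfies $Az=-\mu\xi$, so $\|z_I\|_1\le\gamma X+\|\bar v_J\|_1+Y$. We pair $Az=-\mu\xi$ with $\xi$ and use $\|w_J\|_\infty\le1+X$ to obtain
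\[
\|w_J\|_q^q+\mu\|\xi\|^2=\langle\bar v_J,w_J\rangle-\langle z_I,s\rangle\le(\gamma+n)X+2n+Y.
\]
Young's inequality gives
\begin{equation}\label{eq:young}
\|w_J\|_q^q\ge r\|h_J\|_1-Nr^q/q\qquad\text{for all }r\ge0 .
\end{equation}
For $r=1-\varepsilon$ we have $Nr^q/q\le\varepsilon/8$. Moreover, $\mu\|\xi\|^2\ge2Y-\mu L^2\ge2Y-\varepsilon/8$. Altogether $(\varepsilon-n)X+Y\le\varepsilon/2$, and hence $X+Y\le4/7$. Thus $\|h_J\|_1<1$ and $\|h_I\|_1\le X+Y+n<1$, and Proposition~\ref{pr:exact} applies.
\end{proof}

A smaller signal-to-noise ratio is available under a form of the robust width property of \cite{CM}.

\begin{proposition}\label{pr:width}
Let $L,\omega>0$ with $4\omega\sqrt k<1$, and assume that
\begin{equation}\label{eq:width}
\|z\|\le L\|Az\|+\omega\|z\|_1\qquad\text{for all }z\in\R^N .
\end{equation}
If $q\ge\max\{2,\log_2N\}$, then all parameters with
\[
\alpha=\frac{2\omega d\|A\|_{\infty\to2}}L,\qquad
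\frac{Ld\|A\|_{\infty\to2}}{1-4\omega\sqrt k}<\tau\le\frac c2
\]
are admissible for $\mathcal S_{c,d,k}$.
\end{proposition}

\begin{proof}
Let $|I|\le k$. By \eqref{eq:width}, $A_I$ is injective. Put $E=d\|A\|_{\infty\to2}/\tau$ and $X=\|Ah\|$, so that $\|f\|\le E$ and $\mu=2\omega E/L$. Using \eqref{eq:young} with $r=1/2$, we find
\[
\tfrac12\bigl(\|h\|_1-3\sqrt k\|h\|-1\bigr)\le\langle h,w\rangle=\frac{\langle Ah,f-Ah\rangle}\mu\le\frac{X(E-X)}\mu .
\]
Inserting the resulting bound for $\|h\|_1$ into \eqref{eq:width} gives
\[
(1-3\omega\sqrt k)\|h\|\le L\Bigl(2X-\frac{X^2}E\Bigr)+\omega\le LE+\omega<1-3\omega\sqrt k .
\]
Hence $\|h\|_\infty<1$, and Proposition~\ref{pr:exact} applies.
\end{proof}

\begin{remark}
By Lemma~\ref{le:kkt}, $u$ is obtained from $u+v$ by soft thresholding at level $\tau$. In the formal limit $p\to1$ with $\alpha$ and $\tau$ fixed, $u+v$ solves the Lasso problem. The last two propositions are therefore quantitative counterparts, for the functional \eqref{eq:T}, of results on thresholded $\ell^1$-minimization. The closest is \cite[Theorem~2]{TB}, by which the thresholded Lasso recovers the signs of large signals exactly when they are $\ell^1$-identifiable. That limit does not describe a fixed exponent, to which we now turn.
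\end{remark}

\section{Sets of Exact Support Recovery---Gaussian Matrices}\label{se:gauss}

From now on, $A$ has independent standard normal entries. We use two classical facts. First, by \cite[Theorem~9.2]{FR}, there is an absolute constant $C_1$ such that for $\eta,\varepsilon\in(0,1)$ the restricted isometry bound
\begin{equation}\label{eq:rip}
\max_{|S|\le K}\|A_S^*A_S/m-\Id\|\le\eta
\end{equation}
holds with probability at least $1-\varepsilon$ if $m\ge C_1\eta^{-2}(K\log(eN/K)+\log(2/\varepsilon))$.

Second, by the inequalities of Chevet and Gordon \cite{Go}, the expectations of the maximum and the minimum of $\|A^*\xi\|_1$ over the unit sphere lie within $\sqrt{Nm}$ of $\sqrt{2/\pi}\,N$. Both extrema are $\sqrt N$-Lipschitz functions of $A$, and $\|A^*\xi\|_1$ is the support function of $A[-1,1]^N$. Gaussian concentration therefore gives, with probability at least $1-2e^{-m/2}$,
\begin{equation}\label{eq:zono}
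(\rho-2\sqrt N)_+\sqrt m\,B_2^m\subset A[-1,1]^N\subset(\rho+2\sqrt N)\sqrt m\,B_2^m ,
\end{equation}
where $B_2^m$ is the Euclidean unit ball. Note that $\sqrt N=o(\rho)$ if $m=o(N)$.

In the rest of this section $p$ is fixed, $N\to\infty$, and
\begin{equation}\label{eq:regime}
k\to\infty,\qquad k\log N=o(m),\qquad m\le N/(\log N)^{2q}.
\end{equation}
This implies $1+t=o(\sqrt k)$. For vectors and matrices, $o(\cdot)$ refers to the norm. All $o(\cdot)$ terms are uniform in the variables quantified in the respective statement.

The idea of the proof is to split $\phi$ into two parts. The first acts on the many small entries of $w$ and averages to an additional quadratic penalty. The second is monotone and affects only few entries. Let $M=\log N$, and for $\sigma>0$ let $\psi_\sigma$ be the odd function with
\[
\psi_\sigma'(x)=(q-1)\min\{|x|,M\sigma\}^{q-2}.
\]
Then $\phi-\psi_\sigma$ is odd, non-decreasing, and zero on $[-M\sigma,M\sigma]$. We also define
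\[
H(\xi):=\mathbb E\bigl[\phi'(\langle a_1,\xi\rangle)a_1a_1^*\bigr]
=\kappa_q\|\xi\|^{q-2}\Bigl(\Id+(q-2)\frac{\xi\xi^*}{\|\xi\|^2}\Bigr),
\]
the Hessian of $\kappa_q\|\xi\|^q/q$. For $q=2$ it is the identity. For $q>2$ it vanishes at $0$ and is H\"older continuous on the unit ball, with constants depending only on $q$.

\begin{lemma}\label{le:event}
Let $K_0=\lceil2m/M^2\rceil$. With probability tending to one, \eqref{eq:zono} holds, \eqref{eq:rip} holds with $K=k+1+2K_0$ and $\eta=o(1)$, and the following statements are true.
\begin{itemize}
\item[(a)] If $\|\xi\|\le\sigma$, then $(\phi-\psi_\sigma)(A^*\xi)$ has at most $K_0$ non-zero entries.
\item[(b)] Let $B$ be $A$, or $A$ with any one column deleted, and put $F_\sigma(\xi)=B\psi_\sigma(B^*\xi)$. For all $\sigma>0$ and $\|\xi\|\le\sigma$,
\[
DF_\sigma(\xi)=NH(\xi)+o(N\sigma^{q-2}).
\]
\item[(c)] There is a set $I_0\not\ni1$ of $k$ indices with $\langle a_1,a_i\rangle/m\ge(1-o(1))t/k$ for all $i\in I_0$.
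\end{itemize}
\end{lemma}

\begin{proof}
Since $K\log N=o(m)$, we may assume \eqref{eq:rip} and \eqref{eq:zono}. In particular, $\|A_S\|^2\le2m$ for $|S|\le K$. If a set $S$ of $K_0$ indices had $|\langle a_i,\xi\rangle|>M\sigma$, then $\|A_S^*\xi\|^2>2m\sigma^2$. This proves (a).

For (b) we may take $\sigma=1$ by homogeneity. Deleting a column changes $DF_1$ by $O(M^{q-2}m)=o(N)$, so we may also take $B=A$. For fixed $\xi$ and a unit vector $x$,
\[
\frac1N\langle x,DF_1(\xi)x\rangle=\frac1N\sum_i\psi_1'(\langle a_i,\xi\rangle)\langle a_i,x\rangle^2 .
\]
The summands are independent, with subexponential norm $O(M^{q-2})$. Their mean is $\langle x,H(\xi)x\rangle+o(1)$, because $M\to\infty$. By Bernstein's inequality, the average deviates from its mean by more than $1/M$ with probability at most
\[
2\exp(-c_qN/M^{2q-2})\le2\exp(-c_qmM^2),
\]
where $c_q>0$ depends only on $q$. For any fixed $D$, an $N^{-D}$-net for $\xi$ and a $1/4$-net for $x$ give only $\exp(O(mM))$ pairs. A union bound thus proves (b) on the first net. Now $\psi_1'$ is constant if $q=2$, and otherwise H\"older continuous with exponent $\min\{1,q-2\}$ and constant $O(M^q)$. As $\|a_i\|^2\le2m$, the estimate extends to the whole ball if $D$ is large enough in terms of $q$.

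For (c), condition on $a_1$. The variables $\langle a_1,a_i\rangle/\|a_1\|$, $i\ge2$, are independent and standard normal. For fixed $\varepsilon\in(0,1)$, the number of them exceeding $(1-\varepsilon)\sqrt{2\log(N/k)}$ is binomial, and its mean divided by $k$ tends to infinity. This number is therefore at least $k$ with probability tending to one. Let $\varepsilon\to0$ sufficiently slowly.
\end{proof}

The next lemma shows that \eqref{eq:sys} decouples into scalar equations. Its last two steps use the leave-one-out technique, familiar from high-dimensional regression \cite{EK}. We put $\lambda_l:=\lambda(l/k)^{q/2-1}$ for $0\le l\le k$, with $0^0=1$.

\begin{lemma}\label{le:key}
Fix $C\ge1$. With probability tending to one, the following holds for all $|I|\le k$, $s\in\{\pm1\}^I$, $\mu>0$ and $f\in\R^m$ such that
\begin{equation}\label{eq:range}
b:=\lambda_{|I|}+\frac\mu m\ge\frac\lambda C,\qquad \|f\|\le Cb(1+t)\sqrt m .
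\end{equation}
For every $1\le j\le N$, the solution of \eqref{eq:sys} satisfies
\begin{equation}\label{eq:key}
h_j+bw_j=\frac{\langle a_j,f\rangle}m+b\,t_j+o\bigl(b(1+t)\bigr),\qquad
t_j:=\frac1m\sum_{i\in I\setminus\{j\}}s_i\langle a_j,a_i\rangle,
\end{equation}
and $|t_j|\le(1+o(1))t$.
\end{lemma}

\begin{proof}
We work on the event of Lemma~\ref{le:event}. Steps 1 and 2 concern the system \eqref{eq:sys} for any matrix $B$ as in Lemma~\ref{le:event}(b) and any fixed value of $C$. We write $l=|I|$ and $\bar\xi=B_Is/m$, and denote the solution for $f=0$ by $(\xi^0,w^0,h^0)$. By \eqref{eq:rip}, $\|\bar\xi\|^2=(1+o(1))l/m$.

\smallskip\emph{Step 1: the noiseless solution.} We claim that for all $\mu>0$,
\begin{equation}\label{eq:loc}
\xi^0=\bar\xi+o\bigl(\sqrt{k/m}\bigr).
\end{equation}
For $l=0$ both vectors vanish. Otherwise let $\sigma=\|\xi^0\|>0$. Integrating Lemma~\ref{le:event}(b) from $0$ to $\xi^0$ gives $F_\sigma(\xi^0)=N\kappa_q\sigma^{q-2}(\xi^0+o(\sigma))$. As $Bh^0=-\mu\xi^0$, the vector
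\[
x=\frac{\psi_\sigma(w^0)-h^0}{N\kappa_q\sigma^{q-2}+\mu}
\]
satisfies $Bx=\xi^0+o(\sigma)$. By Lemma~\ref{le:event}(a) it is $(k+K_0)$-sparse, so $\|x\|=(1+o(1))\sigma/\sqrt m$. Moreover, $x_iw_i^0\le0$ for $i\notin I$. Hence
\[
(1+o(1))\sigma^2=\langle x,w^0\rangle\le\langle x_I,s\rangle\le\sqrt l\,\|x\|,
\]
that is, $\sigma^2\le(1+o(1))l/m$. Since $\langle\xi^0,\bar\xi\rangle=l/m$, expanding $\|\xi^0-\bar\xi\|^2$ proves \eqref{eq:loc}.

\smallskip\emph{Step 2: the response to $f$.} Let $\delta=\xi-\xi^0$ and $z=h-h^0$. We claim that under \eqref{eq:range},
\begin{equation}\label{eq:resp}
\|\delta\|\le(1+o(1))\frac{\|f\|}{mb},\qquad
z_j+b\langle a_j,\delta\rangle=\frac{\langle a_j,f\rangle}m+o\Bigl(\frac{\|f\|}{\sqrt m}\Bigr)
\end{equation}
for all $1\le j\le N$. Entries belonging to a deleted column are read as zero.

Assume first that $\|\delta\|\le2C(1+t)/\sqrt m$, and let $\sigma=2\sqrt{k/m}$. The segment from $\xi^0$ to $\xi$ then lies within distance $o(\sigma)$ of $\bar\xi$. Since $B_I^*\delta=0$, we have $\delta\perp\bar\xi$, and so $NH(\bar\xi)\delta=(1+o(1))m\lambda_l\delta$. Also $N\sigma^{q-2}=O(m\lambda)=O(mb)$. Lemma~\ref{le:event}(b) and the continuity and homogeneity of $H$ now give
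\[
F_\sigma(\xi)-F_\sigma(\xi^0)=m\lambda_l\delta+o(mb\|\delta\|).
\]
Put $x=z-\psi_\sigma(w)+\psi_\sigma(w^0)$. The equation $Bz+\mu\delta=f$ becomes
\begin{equation}\label{eq:lin}
f=Bx+mb\,\delta+o(mb\|\delta\|).
\end{equation}
The vector $x$ is $(k+2K_0)$-sparse. Furthermore $\langle Bx,\delta\rangle=\langle x,w-w^0\rangle\ge0$, because $w_I=w_I^0$ and $\phi-\psi_\sigma$ is non-decreasing. Thus \eqref{eq:lin} shows that both $mb\|\delta\|$ and $\|Bx\|$ are at most $(1+o(1))\|f\|$. By \eqref{eq:rip},
\[
\langle a_j,Bx\rangle/m=x_j+o(\|x\|)=x_j+o(\|f\|/\sqrt m).
\]
In addition,
\[
\|z-x\|_\infty\le(q-1)(M\sigma)^{q-2}\sqrt{2m}\,\|\delta\|
=O\Bigl(\frac{M^{q-2}m}N\Bigr)\frac{\|f\|}{\sqrt m}=o\Bigl(\frac{\|f\|}{\sqrt m}\Bigr).
\]
Pairing \eqref{eq:lin} with $a_j/m$ proves \eqref{eq:resp} under the provisional bound on $\delta$.

To remove that bound, replace $f$ by $rf$ with $0\le r\le1$. By \eqref{eq:mono}, $\|\delta\|$ is continuous in $r$, and it vanishes at $r=0$. Whenever it is at most $2C(1+t)/\sqrt m$, it is at most $(1+o(1))C(1+t)/\sqrt m$ by \eqref{eq:resp}. It therefore never reaches the first value.

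\smallskip\emph{Step 3: deleting a column.} Fix $j$. Let $B$ be $A$ without column $j$, let $I'=I\setminus\{j\}$, and let $s'$ be the restriction of $s$ to $I'$. Since $k\to\infty$, we have $\lambda_l-\lambda_{l-1}=o(\lambda)$ uniformly in $1\le l\le k$, so passing to $I'$ changes $b$ by a factor $1+o(1)$. Write $\zeta(\mu,f)$ for the vector $\xi$ in the solution of this smaller system. We claim that
\begin{equation}\label{eq:g}
g_j:=\langle a_j,\zeta(\mu,0)\rangle=t_j+o(1+t),\qquad |t_j|\le(1+o(1))t .
\end{equation}

Let $D=\lceil q\rceil+3$, and suppose first that $\mu$ lies in the grid $\{iN^{-D}:1\le i\le N^{2D}\}$. The number of choices of $(j,I',s',\mu)$ is at most
\[
N^{2D+1}(2eN/k)^k=\exp\bigl((1+o(1))k\log(N/k)\bigr).
\]
For each choice, the vectors $X=B_{I'}s'/m$ and $X=\zeta(\mu,0)-B_{I'}s'/m$ are independent of $a_j$. By the Gaussian tail bound, with probability tending to one all of them satisfy
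\[
|\langle a_j,X\rangle|\le(1+o(1))\sqrt{2k\log(N/k)}\,\|X\|=(1+o(1))\,t\sqrt{m/k}\,\|X\| .
\]
We intersect this event with that of Lemma~\ref{le:event}. Then \eqref{eq:loc} proves \eqref{eq:g} on the grid.

For general $\mu$ with $b\ge\lambda/C$, it suffices to find a grid point $\mu'$ with $\|\zeta(\mu,0)-\zeta(\mu',0)\|\le2/N$. If $\mu\le N^D$, choose $\mu'$ within $N^{-D}$ of $\mu$. Then $\zeta(\mu',0)=\zeta(\mu,f')$ for $f'=(\mu-\mu')\zeta(\mu',0)$, and $\|f'\|\le N^{-D}$. As $\lambda\ge N^{-q/2}$, the required bound follows from \eqref{eq:resp}.

If $\mu>N^D$, choose $\mu'=N^D$. The vector $\tilde\xi=B_{I'}(B_{I'}^*B_{I'})^{-1}s'$ has norm at most $1$ and lies in the range of $B_{I'}$. It equals both $\zeta(\mu,f')$ and $\zeta(\mu',f')$ for
\[
f'=\sum_{i\notin I\cup\{j\}}\phi(\langle a_i,\tilde\xi\rangle)a_i,\qquad \|f'\|\le N(2m)^{q/2}.
\]
By \eqref{eq:mono}, both $\zeta(\mu,0)$ and $\zeta(\mu',0)$ are within $1/N$ of $\tilde\xi$. This proves \eqref{eq:g}.

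\smallskip\emph{Step 4: reinserting the column.} The function $\chi(r)=\langle a_j,\zeta(\mu,ra_j)\rangle$ is non-decreasing by \eqref{eq:mono}, and $\chi(0)=g_j$. Step 2, applied to $B$ with the constant $5C$, gives
\begin{equation}\label{eq:chi}
b(\chi(r)-g_j)=(1+o(1))r\qquad\text{for }|r|\le4b(1+t).
\end{equation}
Now let $(\xi^0,w^0,h^0)$ be the noiseless solution for the full matrix $A$. Moving $h_j^0a_j$ to the right hand side of \eqref{eq:sys} shows that $\xi^0=\zeta(\mu,-h_j^0a_j)$. Hence
\[
w_j^0=\chi(-h_j^0).
\]
If $j\in I$, then $|w_j^0|=1$. If $j\notin I$, then $h_j^0$ and $w_j^0$ have the same sign, so by monotonicity $w_j^0$ lies between $0$ and $g_j$. In both cases $|w_j^0-g_j|\le3(1+t)$ by \eqref{eq:g}. Using monotonicity again, together with \eqref{eq:chi} at the two endpoints, we obtain $|h_j^0|\le4b(1+t)$. We may thus take $r=-h_j^0$ in \eqref{eq:chi}, which yields
\[
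h_j^0+bw_j^0=b\,t_j+o\bigl(b(1+t)\bigr).
\]
Adding \eqref{eq:resp} for the matrix $A$ gives \eqref{eq:key}.
\end{proof}

We can now prove our main result. Recall the quantities defined in \eqref{eq:par}.

\begin{theorem}\label{th:main}
Fix $1<p\le2$, assume \eqref{eq:regime}, and suppose that $\theta\to\theta_*\in[0,\infty]$.
\begin{itemize}
\item[(i)] If $\theta_*>1$, then with probability tending to one $R_{p,k}=\infty$. That is, no pair $(\alpha,\beta)$ is admissible for any of the sets $\mathcal S_{c,d,k}$.
\item[(ii)] If $\theta_*<1$, then with probability tending to one $R_{p,k}<\infty$. If in addition $\lambda\to0$ or $\lambda\to\infty$, then
\[
\frac{R_{p,k}}\rho\longrightarrow\frac2{1-\theta_*}\qquad\text{in probability.}
\]
\end{itemize}
\end{theorem}

\begin{proof}
We work on the events of Lemmas~\ref{le:event} and~\ref{le:key}, on which $A_I$ is injective for $|I|\le k$. For $j\in J$ we have $h_j=\phi(w_j)$, and for $i\in I$ we have $w_i=s_i$. The conditions \eqref{eq:exact} are therefore equivalent to
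\begin{equation}\label{eq:test}
\begin{aligned}
|h_j+bw_j|&<1+b&&\text{for }j\in J,\\
1+b-s_i(h_i+bw_i)&\le c/\tau&&\text{for }i\in I.
\end{aligned}
\end{equation}

\smallskip\emph{Lower bounds.} By \eqref{eq:opt} and \eqref{eq:zono}, $R_{p,k}\ge(2-o(1))\rho$. This settles the case $\theta_*=0$. Otherwise fix $0<\theta_0<\theta_*$, and let $(\alpha,\beta)$ be admissible for $\mathcal S_{c,d,k}$. We only use supports of size $k$. Then $b\ge\lambda$, and so
\[
bt\ge\theta(1+b),\qquad t\ge\theta .
\]
Consequently Lemma~\ref{le:key}, with $C$ depending only on $\theta_0$, covers all $f=ra_1$ with $0\le r\le1+b$, and its error term is $o(bt)$. By \eqref{eq:zono}, there is $r_0=(1-o(1))\rho d/\tau$ such that every $ra_1$ with $0\le r\le r_0$ has the form $Av^\dagger/\tau$ with $\|v^\dagger\|_\infty<d$.

Take $I=I_0$ from Lemma~\ref{le:event}(c), all signs equal to $+1$, and $r=\min\{r_0,1+b\}$. For large $N$, \eqref{eq:key} gives
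\[
h_1+bw_1\ge r+(1-o(1))bt\ge r+\theta_0(1+b).
\]
The first line of \eqref{eq:test} then forces $r=r_0$ and
\begin{equation}\label{eq:r0}
0<r_0<(1-\theta_0)(1+b).
\end{equation}
If $\theta_*>1$, the choice $\theta_0=1$ gives a contradiction, which proves (i).

If $\theta_*<1$, replace one element of $I_0$ by the index $1$, give it the sign $s_1=-1$, and keep $f=r_0a_1$. The same lower bound for $h_1+bw_1$ holds. The second line of \eqref{eq:test} and \eqref{eq:r0} give
\[
\frac c\tau\ge r_0+(1+\theta_0)(1+b)>\frac{2r_0}{1-\theta_0}.
\]
Thus $c/d\ge(2-o(1))\rho/(1-\theta_0)$, where $\theta_0$ is arbitrarily close to $\theta_*$.

\smallskip\emph{Upper bounds.} Let $\theta_*<1$ and $0<\varepsilon<(1-\theta_*)/2$. By passing to subsequences, we may assume that $\lambda$ is bounded or tends to infinity. We choose $\mu=m\nu$ and $\tau=\rho d/r$, with $\nu,r>0$ specified below. Then $\nu\le b\le\nu+\lambda$ for every support, and $\|f\|\le(1+o(1))r\sqrt m$ by \eqref{eq:zono}. Provided Lemma~\ref{le:key} applies, \eqref{eq:test} follows from
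\begin{equation}\label{eq:suff}
\begin{aligned}
r+b(t-1)+o\bigl(b(1+t)\bigr)&<1,\\
1+r+(1+o(1))\,b(1+t)&\le c/\tau .
\end{aligned}
\end{equation}

If $\lambda$ is bounded, take $\nu=\varepsilon/(1+t)$ and $r=1-\theta_*-2\varepsilon$. Since $\lambda t=(1+\lambda)\theta$ and eventually $\theta<1$, we have $\lambda(t-1)\le\theta$ and $\lambda(1+t)\le\theta+2\lambda$. Hence $\lambda/\nu$ is bounded, and
\[
b(t-1)\le\varepsilon+\theta,\qquad \varepsilon\le b(1+t)\le\varepsilon+\theta+2\lambda .
\]
So \eqref{eq:range} holds with a fixed $C$, and \eqref{eq:suff} holds for large $N$ with $c=2(1+\lambda)\tau$. This gives $R_{p,k}\le2(1+\lambda)\rho/(1-\theta_*-2\varepsilon)$.

If $\lambda\to\infty$, then $t\to\theta_*$. Take $\nu=\lambda^2$ and $r=(1-\theta_*-2\varepsilon)\nu$. Now $b=(1+o(1))\nu$, and \eqref{eq:range} holds with $C=2$. The left hand sides in \eqref{eq:suff} equal $(-2\varepsilon+o(1))\nu$ and $(2-2\varepsilon+o(1))\nu$. We may therefore take $c=2\nu\tau$, which gives $R_{p,k}\le2\rho/(1-\theta_*-2\varepsilon)$. As $\varepsilon$ is arbitrary, (ii) follows.
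\end{proof}

\begin{remark}
The lower bounds allow $\alpha$ and $\beta$ to depend on $A$, while the parameters in the upper bounds depend only on $p$, $d$, $\varepsilon$ and the dimensions. If $\theta_*<1$ and $\lambda\to\lambda_*\in(0,\infty)$, the proof determines $R_{p,k}$ only up to the factor $1+\lambda_*$. The theorem does not cover $\theta_*=1$, nor $m$ proportional to $N$.
\end{remark}

\section{Admissible Exponents}\label{se:exp}

The critical equation $\theta=1$ takes two different forms:
\[
\begin{aligned}
m&\sim2k^2\log(N/k)&&\text{if }\lambda\to\infty,\\
m&\sim\bigl(2\kappa_q^2N^2k^q\log(N/k)\bigr)^{1/(q+1)}&&\text{if }\lambda\to0 .
\end{aligned}
\]
The quadratic penalty has $\lambda=N/m$, so under \eqref{eq:regime} it always belongs to the first case.

To compare exponents, assume \eqref{eq:regime} and let $m=N^{a+o(1)}$ and $k=m^{x+o(1)}$ with $0<a\le1$ and $0<x<1$. Then
\[
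t=m^{x-1/2+o(1)},\qquad \lambda t=m^{1/a-1/2-(1-x)q/2+o(1)},
\]
and $\theta$ is within a factor $2$ of the smaller of these two numbers. By Theorem~\ref{th:main}, uniform support recovery is possible for $x<x_*$ and impossible for $x>x_*$, where
\[
x_*=\max\Bigl\{\frac12,\ 1-\frac{2-a}{aq}\Bigr\}.
\]
Thus every fixed $q>4/a-2$ improves on the quadratic penalty by a power of $m$. For $a=1$ we get $x_*=1/p$, which corresponds to $m=k^{p+o(1)}$. Table~\ref{tb} lists some values.

\begin{table}[h]
\begin{tabular}{l|cccc}
 & $p=2$ & $p=4/3$ & $p=8/7$ & $p=16/15$\\
\hline
$a=1/2$ & $1/2$ & $1/2$ & $5/8$ & $13/16$\\
$a=2/3$ & $1/2$ & $1/2$ & $3/4$ & $7/8$\\
$a=1$ & $1/2$ & $3/4$ & $7/8$ & $15/16$
\end{tabular}
\medskip
\caption{\label{tb}The exponent $x_*$ of the critical sparsity $k=m^{x_*+o(1)}$.}
\end{table}

Finally, we let $p$ depend on $N$. The loss with respect to the best decoder then disappears.

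\begin{proposition}\label{pr:best}
Let $A$ be Gaussian, $k\le m\le N$, and $q\ge\max\{2,\log_2N\}$.
\begin{itemize}
\item[(i)] There is an absolute constant $C_0$ such that, if $m\ge C_0k\log(eN/k)$, then $R_{p,k}\le24N/\sqrt m$ with probability at least $1-4e^{-m/C_0}$.
\item[(ii)] If $k\log(eN/k)=o(m)$ and $m=o(N)$, then both $R_{p,k}/\rho$ and $R_k^{\rm opt}/\rho$ converge to $2$ in probability.
\end{itemize}
\end{proposition}

\begin{proof}
Assume \eqref{eq:rip}. Split $z\in\R^N$ into blocks $z_0,z_1,\dots$ of $K$ entries in order of decreasing modulus. Then $\sum_{i\ge1}\|z_i\|\le\|z\|_1/\sqrt K$ and
\[
(1-\eta)\|z_0\|\le\|Az\|/\sqrt m+(1+\eta)\|z\|_1/\sqrt K .
\]
Hence \eqref{eq:width} holds with $L=1/((1-\eta)\sqrt m)$ and $\omega=2/((1-\eta)\sqrt K)$. Proposition~\ref{pr:width} and \eqref{eq:zono} give
\[
R_{p,k}\le\frac{2(\rho+2\sqrt N)}{1-\eta-8\sqrt{k/K}}
\]
whenever the denominator is positive. For (i), take $\eta=1/2$ and $K=1024k$, and use $\rho+2\sqrt N\le3N/\sqrt m$. For (ii), let $\eta\to0$ and $K/k\to\infty$ so slowly that \eqref{eq:rip} still holds with probability tending to one. The matching lower bound follows from \eqref{eq:opt} and \eqref{eq:zono}.
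\end{proof}

\begin{remark}
The number of measurements in (i) has the optimal order for \eqref{eq:T}, whatever the matrix and the exponent. Indeed, by Proposition~\ref{pr:nsp}, $R_{p,2k}<\infty$ implies that $\ell^1$-minimization recovers all $2k$-sparse vectors. This requires $m\ge k\log(N/(4k))/\log9$ \cite[Theorem~10.11]{FR}.
\end{remark}

\end{document}
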